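# TRANSPORTATION FLOW PROBLEMS WITH MEASURABLE COST RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the deposit problem $(P)_K$ for $n$ commodities on a compact Lipschitz domain in $\mathbb R^m$. Its cost rate $r(t,v)$ is sublinear in $v$, comparable with $|v|$, and merely measurable in $t$. Wagner proved strong duality with a flow problem in Radon measures when $r$ is Lipschitz in $t$. We remove this hypothesis by passing to an effective Borel cost rate, which leaves the feasible states unchanged and is given along every flow by a cell formula. The resulting flow problem is strongly dual and solvable for every balanced source, and its saddle points are characterized by a pointwise maximum condition. For Borel $r$, we also determine when the unmodified flow problem is strongly dual for all sources. It suffices to test this on dipoles if $m=2$ or $n=1$, but in no other dimensions.

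**Keywords:** multidimensional control problems, strong duality, measurable data, divergence-measure fields, saddle-point conditions.

**2020 Mathematics Subject Classification:** Primary: 49N15; Secondary: 26A21, 49J45, 49Q20, 90B06.

## 1 Introduction

**a) The primal problem.** Klötzler's deposit problem $(P)_K$ [15] reads

$$J(x)=-\int_\Omega x\cdot d\alpha\ \longrightarrow\ \text{Min!}\tag{1.1}$$

subject to $(x,u)\in W^{1,\infty}(\Omega,\mathbb R^n)\times L^\infty(\Omega,\mathbb R^{nm})$ and

$$\nabla x(t)=u(t)\quad\text{a.e. on }\Omega,\tag{1.2}$$

$$u(t)\in U(t)=\{z\in\mathbb R^{nm}\mid z:v\le r(t,v)\ \ \forall v\in\mathbb R^{nm}\}\quad\forall t\in\Omega,\tag{1.3}$$

$$x(t_0)=0.\tag{1.4}$$

For $m=2$, the components of $x$ are the heights of $n$ stored commodities, and (1.3) restricts their slopes jointly. Throughout the paper we impose the following.

*Basic assumptions about the data of $(P)_K$:*

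**(V1)** We have $m\ge2$ and $n\ge1$, and $\Omega\subset\mathbb R^m$ is the closure of a bounded, connected, strongly Lipschitz open set. Hence $\operatorname{Lip}(x)\le C_\Omega\|\nabla x\|_\infty$ for all states $x$.

**(V2)** $r$ is a *cost rate*: $r(\cdot,v)$ is Lebesgue measurable, $r(t,\cdot)$ is convex and positively homogeneous of degree one, and $\gamma_1|v|\le r(t,v)\le\gamma_2|v|$ for all $t,v$, with constants $0<\gamma_1\le\gamma_2$.

**(V3)** $\alpha$ is a *source*: an $\mathbb R^n$-valued Radon measure on $\Omega$ with $\alpha(\Omega)=0$.

**(V4)** $t_0$ is a fixed point of $\partial\Omega$.

Since $J$ is invariant under addition of constants, we disregard (1.4). Wagner's class-qualified problem $(P)_{K,B^k}$ [24] requires in addition that $\nabla x$ have a representative of Baire class $k$. We write $X_k$ for its set of feasible states and put

$$M_k(\alpha)=\sup_{x\in X_k}\int_\Omega x\cdot d\alpha=-\inf(P)_{K,B^k}.$$

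For $k\ge2$ the additional requirement is void, so $X_2$ is the set of feasible states of $(P)_K$.

**b) Outline and main results of the paper.** Under (V1)–(V4), Klötzler [15, 16] obtained a strongly dual problem whose variables lie in $(L^\infty)^*$. Wagner [24] replaced these finitely additive variables by Radon measures, at the price of a Lipschitz condition on $r(\cdot,v)$. Our aim is duality in Radon measures under (V1)–(V4) alone.

**Definition 1.1.** An $\mathbb R^{nm}$-valued Radon measure $\nu$ on $\Omega$ is a *flow* if there is a source $\partial\nu$ with

$$\int_\Omega\nabla\zeta:d\nu=\int_\Omega\zeta\cdot d\partial\nu\qquad\forall\zeta\in C^1(\mathbb R^m,\mathbb R^n).\tag{2}$$

We write $\nu=v_\nu|\nu|$ with a Borel function $v_\nu$ of norm one. For a Borel cost rate $s$, the problem $(D)_s$ is

$$-R_s(\nu)=-\int_\Omega s(t,v_\nu(t))\,d|\nu|(t)\ \longrightarrow\ \text{Max!}\qquad\text{subject to }\partial\nu=\alpha.\tag{3}$$

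We write $s\preceq s'$ if, for every flow $\nu$, we have $s(t,v_\nu(t))\le s'(t,v_\nu(t))$ for $|\nu|$-a.e. $t$.

For Borel $r$, the problem $(D)_r$ is Wagner's problem $(D)_K$ (Lemma 2.1). His Theorems 1.2 and 3.4 show that, under the Lipschitz condition, $(P)_K$ and all $(P)_{K,B^k}$ have the value $\sup(D)_K$. This cannot hold verbatim for measurable $r$. Flows may concentrate on null sets, which $(P)_K$ ignores, and the classes $k=0,1,2$ can give different values (Example 2.6). We therefore attach a cost rate to each class.

Let $L=\gamma_2C_\Omega$, and let $\tilde X_k$ consist of the $L$-Lipschitz maps on $\mathbb R^m$ whose restrictions to $\Omega$ lie in $X_k$. By Kirszbraun's theorem, every $x\in X_k$ has such an extension. For a matrix $v\neq0$, let $V\subset\mathbb R^m$ be the span of its rows, $d=\dim V$, $S_V$ the unit sphere of $V$, and $\omega_d$ the volume of the unit ball of $V$. Define

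$$\hat r_k(t,v)=\liminf_{\rho\downarrow0}\ \sup_{x\in\tilde X_k}\ \frac1{\omega_d\,\rho}\int_{S_V}x(t+\rho e)\cdot(ve)\,d\mathcal H^{d-1}(e).\tag{4}$$

**Theorem 1.2** (Strong duality for measurable cost rates). *Assume (V1)–(V4). There are Borel cost rates $r_0\le r_1\le r_2$, with the constants $\gamma_1,\gamma_2$ and independent of $\alpha$, which have the following properties for $k=0,1,2$.*

1) *For every source $\alpha$, the problem $(D)_{r_k}$ has a maximizer, and*
$$\max(D)_{r_k}=\inf(P)_{K,B^k}.$$
*In particular, $\max(D)_{r_2}=\min(P)_K$.*

2) *A Borel cost rate $s$ satisfies $\sup(D)_s\le\inf(P)_{K,B^k}$ for all sources if and only if $r_k\preceq s$.*

3) *We have $r_2(t,\cdot)\le r(t,\cdot)$ wherever $r$ is approximately upper semicontinuous, hence a.e. We have $r_0(t,\cdot)\ge r(t,\cdot)$ wherever $r$ is lower semicontinuous. Replacing $r$ by $r_2$ does not change the feasible states of $(P)_K$.*

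4) *For every flow $\nu$, we have $r_k(t,v_\nu(t))=\hat r_k(t,v_\nu(t))$ for $|\nu|$-a.e. $t$.*

We call the $r_k$ the *effective cost rates* and denote the corresponding sets (1.3) by $U_k(t)$. If $r$ is continuous, then $r_0=r_1=r_2=r$ by 3), and we recover Wagner's equality of values. In general, $r$ must be changed on a set of positive measure to obtain 1) (Example 3.3).

The next two theorems use a Borel representative $\nabla^*x$ of $\nabla x$. It is constructed in Theorem 2.3 and does not depend on any flow.

**Theorem 1.3** (Necessary and sufficient saddle-point conditions). *Assume (V1)–(V4). Let $k\in\{0,1,2\}$, $x^*\in X_k$, and let $\nu^*$ be a flow. Then $x^*$ solves $(P)_{K,B^k}$ and $\nu^*$ solves $(D)_{r_k}$ if and only if*

$$(\mathcal K):\quad\partial\nu^*=\alpha,$$

$$(\mathcal M):\quad\nabla^*x^*(t):v_{\nu^*}(t)=\max_{z\in U_k(t)}z:v_{\nu^*}(t)\quad\text{for }|\nu^*|\text{-a.e. }t.$$

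*Moreover, every minimizer $x^*$ admits such a flow $\nu^*$.*

Wagner's conditions [24, Theorems 1.3 and 3.5] concern states in $X_1$, and their necessity is shown under assumptions on the singular part of $\nu^*$. Neither restriction is needed here. Our control $\nabla^*x^*$ is Borel, but we do not claim that it is of first Baire class.

**Theorem 1.4** (Duality for the unmodified problem). *Assume (V1)–(V4), and let $r$ be Borel. Let $X_*$ be the set of Lipschitz maps $x:\Omega\to\mathbb R^n$ such that, for every flow $\nu$, we have $\nabla^*x:v_\nu\le r(\cdot,v_\nu)$ $|\nu|$-a.e.*

1) *$X_*\subset X_2$, and $\sup(D)_K=\min_{X_*}J\ge\min(P)_K$ for every source.*

2) *$(D)_K$ is strongly dual to $(P)_K$ for all sources if and only if $r_2\preceq r$. This holds if $r$ is approximately upper semicontinuous outside a purely unrectifiable Borel set.*

3) *Let $m=2$ or $n=1$. Then $X_*$ consists of those $x\in X_2$ which satisfy*
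$$a\cdot\big(x(c(1))-x(c(0))\big)\le\int_0^1r\big(c(\tau),a\otimes c'(\tau)\big)\,d\tau\tag{5}$$
*for all $a\in\mathbb R^n$ and all Lipschitz curves $c:[0,1]\to\Omega$. Strong duality for all dipoles $\alpha=a(\delta_{t'}-\delta_{t''})$ implies strong duality for all sources.*

4) *If $m\ge3$ and $n\ge2$, the last implication fails for some lower semicontinuous cost rate on the unit ball.*

For continuous rates, duality of this type is known from Fenchel duality and the theory of currents [3, 11]. Several commodities with a rate independent of $t$ are treated in [19, 21]. For lower semicontinuous rates, the representation theorem of [5] leads to duality with $C^1$ states that obey the constraints everywhere; this is in general a different problem from $(P)_K$. Single-commodity problems with degenerate rates or street networks are studied in [10, 18]. These allow rates that violate the bounds in (V2), and we do not generalize them.

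For $n=1$ and measurable data, the feasible states are described by an intrinsic distance and its metric derivative [6, 8, 13]. The case $n=1$, $k=2$ of Theorem 1.2 essentially follows from that theory and the Kantorovich–Rubinstein theorem, and we do not claim it as new. For $n\ge2$, the constraints couple the commodities and are in general no longer described by distances. We know of no earlier duality theorem in Radon measures for $(P)_K$ with $n\ge2$ and arbitrary measurable $r$. Our construction adapts the idea of Bouchitté and Dal Maso [4] to represent a convex functional on scalar $BV$ by a supremum of pairings. The proof of (4) uses the blow-up method [12].

Section 2 constructs the effective cost rates and proves parts 3) and 4) of Theorem 1.2. The remaining assertions are proved in Section 3.

**c) Notations.** Elements of $\mathbb R^{nm}$ are $n\times m$ matrices, with Euclidean product $z:v$ and norm $|v|$. We write $K(t,\rho)$ for a closed ball, $\lambda^m$ for Lebesgue measure, $\mathcal H^d$ for Hausdorff measure and $\chi_A$ for a characteristic function. For a cost rate $s$, the set $U_s(t)$ is defined as in (1.3). It is convex and compact, and its support function is $s(t,\cdot)$. In particular, $K(0,\gamma_1)\subset U(t)\subset K(0,\gamma_2)$.

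We call $r$ *lower semicontinuous at $t$* if every $r(\cdot,v)$ is. We call it *approximately upper semicontinuous at $t$* if, for all $v$ and $\varepsilon>0$, the set $\{t'\in\Omega\mid r(t',v)>r(t,v)+\varepsilon\}$ has density zero at $t$. The latter holds a.e., since measurable functions are approximately continuous a.e. and $r(t,\cdot)$ is $\gamma_2$-Lipschitz. A set is *purely unrectifiable* if it meets every Lipschitz curve in an $\mathcal H^1$-null set.

**d) Baire classification.** $\mathcal B^0$ is the class of continuous functions, and $\mathcal B^{k+1}$ consists of the pointwise limits of sequences in $\mathcal B^k$. Each class is closed under sums and products. A bounded measurable function agrees a.e. with a function in $\mathcal B^2$. A function in $\mathcal B^1$ on an interval has a dense set of continuity points [14, Section 24].

**e) Theorem 1.5** (Structure of flows). *Let $\nu$ be a flow with rows $\nu_i=e_i|\nu_i|$, $|e_i|=1$.*

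1) (Smirnov [23]; see also [20].) *For each $i$ there is a measure $\Pi_i$ on the Lipschitz curves $c:[0,1]\to\Omega$ such that*
$$|\nu_i|(A)=\int\!\!\int_0^1\chi_A(c)\,|c'|\,d\tau\,d\Pi_i(c)$$
*for all Borel sets $A$, and $c'=|c'|\,e_i(c)$ a.e. on $[0,1]$ for $\Pi_i$-a.e. $c$.*

2) (Alberti and Marchese [1, Theorem 1.1 and Section 5].) *Let $x$ be a Lipschitz map on $\mathbb R^m$. For $|\nu|$-a.e. $t$, the restriction of $x$ to $t+V$ is differentiable at $t$, where $V$ is the span of the rows of $v_\nu(t)$.*

3) (De Philippis and Rindler [9, Corollary 1.12].) *The restriction of $|\nu|$ to the set where $\operatorname{rank}v_\nu=m$ is absolutely continuous with respect to $\lambda^m$.*

These are the cited results applied to the normal one-dimensional currents $\nu_i$. We use 2) only for the cell formula, and 1) and 3) only for Theorem 1.4.

## 2 The effective cost rates

**a) Two auxiliary results.** The first lemma identifies (3) with the functional used in [24].

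**Lemma 2.1.** *For every Borel cost rate $s$ and every $\mathbb R^{nm}$-valued Radon measure $\nu$,*

$$R_s(\nu)=\sup\Big\{\int_\Omega u:d\nu\ \Big|\ u\in\mathcal B^1,\ u(t)\in U_s(t)\ \forall t\in\Omega\Big\}.$$

*In particular, $R_s$ is sublinear.*

**Proof.** The inequality "$\ge$" is clear. For the converse, let $u(t)$ be the mean of $\nabla_vs(t,w)$ over $w\in K(v_\nu(t),\varepsilon)$. This is a Borel function. At points of differentiability, $\nabla_vs(t,w)\in U_s(t)$ and $\nabla_vs(t,w):w=s(t,w)$. Hence $u(t)\in U_s(t)$ and $u:v_\nu\ge s(\cdot,v_\nu)-C\varepsilon$.

By Lusin's theorem, $u$ is continuous on a compact set $A$ with $|\nu|(\Omega\setminus A)<\varepsilon$. Then $\chi_Au\in\mathcal B^1$, and $\chi_Au$ is admissible because $0\in U_s(t)$. Let $\varepsilon\to0$. ∎

**Lemma 2.2.** *There are $\xi\in C_c^\infty(\mathbb R^m,\mathbb R^m)$ and $\rho_0\in(0,1]$ such that $t+\rho(\xi(t)+b)\in\Omega$ whenever $t\in\Omega$, $|b|\le1$ and $0\le\rho\le\rho_0$.*

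**Proof.** Cover $\Omega$ by finitely many open sets $O_i$, with vectors $\xi_i$, such that $t+\rho(\xi_i+b)\in\Omega$ for $t\in O_i\cap\Omega$, $|b|\le1$ and small $\rho\ge0$. In the interior take $\xi_i=0$. Where $\Omega$ is the epigraph of an $l$-Lipschitz function, take $l+1$ times the vertical unit vector.

Let $\{\phi_i\}$ be a smooth partition of unity on $\Omega$ with compact supports in the $O_i$, and put $\xi=\sum\phi_i\xi_i$. The point $t+\rho(\xi(t)+b)$ is reached from $t$ by the successive steps $\rho\phi_i(t)(\xi_i+b)$. For uniformly small $\rho$, all intermediate points lie in every $O_i$ with $\phi_i(t)>0$. By induction they lie in $\Omega$. ∎

**b) An approximation theorem.** For a flow $\nu$, a continuous map $x$ and $\psi\in C^1(\mathbb R^m)$, put

$$[x,\nu](\psi)=\int_\Omega\psi\,x\cdot d\partial\nu-\int_\Omega(x\otimes\nabla\psi):d\nu.\tag{6}$$

By (2), this equals $\int\psi\nabla x:d\nu$ if $x$ is smooth. Thus $\psi\nu$ is a flow, and $[x,\nu](\psi)=\int x\cdot d\partial(\psi\nu)$ for all continuous $x$.

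The pairing (6) is that of [7, 22], and its pointwise form for a fixed flow is in [1]. As a tool, we need one representative of $\nabla x$ that serves for all flows and respects the constraints up to the boundary. We claim no priority for it. The averaging argument is modelled on Komlós [17].

**Theorem 2.3** (A gradient valid along all flows). *Every Lipschitz map $x:\Omega\to\mathbb R^n$ admits a Borel function $\nabla^*x:\Omega\to\mathbb R^{nm}$ with the following properties.*

1) *$|\nabla^*x|\le\|\nabla x\|_\infty$ everywhere, and $\nabla^*x=\nabla x$ a.e. If $\nabla x$ has a continuous representative, then $\nabla^*x$ is that representative.*

2) *If $x\in X_2$ and $r$ is approximately upper semicontinuous at $t$, then $\nabla^*x(t)\in U(t)$.*

3) *For every flow $\nu$ and every $\psi\in C^1(\mathbb R^m)$,*
$$[x,\nu](\psi)=\int_\Omega\psi\,\nabla^*x:d\nu.\tag{7}$$

**Proof. Step 1. Construction.** Extend $x$ to a Lipschitz map on $\mathbb R^m$. Let $\kappa\ge0$ be a smooth kernel of integral one supported in $K(0,1)$. For $0<\rho\le\rho_0$ put

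$$x_\rho(t)=\int\kappa(b)\,x\big(t+\rho(\xi(t)+b)\big)\,db,\qquad g_\rho(t)=\int\kappa(b)\,\nabla x\big(t+\rho(\xi(t)+b)\big)\,db.$$

Both functions are smooth, and $\nabla x_\rho=g_\rho(\mathrm{Id}+\rho\nabla\xi)$. Therefore

$$|x_\rho-x|+|\nabla x_\rho-g_\rho|\le C\rho,\qquad|g_\rho|\le C,\qquad|\nabla g_\rho|\le C/\rho.\tag{8}$$

Let $\rho_j=2^{-j^2}\rho_0$ and $A_N=\frac1N\sum_{j=1}^Ng_{\rho_j}$. The set of cluster points of $\{A_N(t)\}$ is nonempty and compact. It meets a closed set $F$ exactly when $\liminf_N\operatorname{dist}(A_N(t),F)=0$, which is a Borel condition on $t$. By the Kuratowski–Ryll-Nardzewski theorem [14, Theorem 12.13], we may choose a cluster point $\nabla^*x(t)$ in a Borel way.

By Lemma 2.2, for $t\in\Omega$ the matrix $g_\rho(t)$ is an average of $\nabla x$ over $\Omega\cap K(t,C\rho)$ with a weight bounded by $C\rho^{-m}$. This gives 1), by Lebesgue's differentiation theorem. Under the hypotheses of 2), it gives $\limsup_{\rho\to0}g_\rho(t):v\le r(t,v)$ for every $v$. This proves 2).

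**Step 2. Reduction of 3).** Fix a flow $\nu$ and write $\mu=|\nu|$, $v=v_\nu$. From now on, constants may depend on $\nu$. The functions $\nabla x_\rho:v$ are bounded in $L^\infty(\mu)$, and $[x_\rho,\nu](\psi)\to[x,\nu](\psi)$. Hence a weak\* cluster point $p$ satisfies $[x,\nu](\psi)=\int\psi p\,d\mu$ for all $\psi$.

Put $Y_j=g_{\rho_j}:v-p$. It suffices to show that $\frac1N\sum_{j\le N}Y_j\to0$ $\mu$-a.e., since then $\nabla^*x:v=p$ $\mu$-a.e. By (6) and (8),

$$\Big|\int\psi\,Y_j\,d\mu\Big|\le C\rho_j\Big(\int|\psi|\,d(|\partial\nu|+\mu)+\int|\nabla\psi|\,d\mu\Big).\tag{9}$$

**Step 3. Conditional expectations.** Put $\ell_j=2^{-j^2-j}$ and $\eta_j=2^{-j/2}\ell_{j-1}$. Then $\ell_j/\rho_j\le C2^{-j}$ and $\rho_j/\eta_j\le2^{-j/2}$. For $a\in[0,1)^m$, let $\mathcal Q_j$ be the partition of $\mathbb R^m$ into half-open cubes of side $\ell_j$ with a vertex at $a$. These partitions are nested.

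Let $Z_j$ be the closed $\eta_j$-neighbourhood of the faces of $\mathcal Q_{j-1}$. By Fubini's theorem, the mean of $\mu(Z_j)$ over $a$ is at most $2m\,2^{-j/2}\mu(\Omega)$. We may therefore fix $a$ with $\sum_j\mu(Z_j)<\infty$. Let $E_j$ denote conditional expectation on $\mathcal Q_j$ with respect to $\mu$.

For $Q\in\mathcal Q_{j-1}$, choose a smooth $\psi_Q$ supported in the interior of $Q$, with $0\le\psi_Q\le1$, $\psi_Q=1$ on $Q\setminus Z_j$ and $|\nabla\psi_Q|\le C/\eta_j$. The supports are disjoint, so summing (9) gives

$$\|E_{j-1}Y_j\|_{L^1(\mu)}=\sum_Q\Big|\int_QY_j\,d\mu\Big|\le C\big(2^{-j/2}+\mu(Z_j)\big).$$

The right side is summable, whence $E_{j-1}Y_j\to0$ $\mu$-a.e. By (8) and martingale convergence, we also have

$$|Y_j-E_jY_j|\le C\ell_j/\rho_j+C|v-E_jv|+|p-E_jp|\to0\quad\mu\text{-a.e.}$$

Finally, the functions $\Delta_j=E_jY_j-E_{j-1}Y_j$ are uniformly bounded and pairwise orthogonal in $L^2(\mu)$. Thus $\|\frac1N\sum_{j\le N}\Delta_j\|_{L^2(\mu)}^2\le C/N$. These means tend to zero $\mu$-a.e. along the squares $N=l^2$, and then along all $N$ by uniform boundedness. Since $Y_j=(Y_j-E_jY_j)+\Delta_j+E_{j-1}Y_j$, the assertion follows. ∎

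**c) Construction of the effective cost rates.** For a Borel cost rate $s$, let $X[s]$ be the set of Lipschitz maps $x$ with

$$\int_\Omega x\cdot d\partial\nu\le R_s(\nu)\quad\text{for all flows }\nu.$$

A Lipschitz map that is a uniform limit of elements of $X[s]$ again belongs to $X[s]$.

**Lemma 2.4.** *A Lipschitz map $x$ belongs to $X[s]$ if and only if, for every flow $\nu$,*

$$\nabla^*x(t):v_\nu(t)\le s(t,v_\nu(t))\quad\text{for }|\nu|\text{-a.e. }t.\tag{10}$$

*In this case $\nabla x(t)\in U_s(t)$ a.e.*

**Proof.** Sufficiency follows from (7) with $\psi=1$. Conversely, let $x\in X[s]$ and $\psi\ge0$. Testing with the flow $\psi\nu$ gives $\int\psi\,\nabla^*x:v_\nu\,d|\nu|\le\int\psi\,s(\cdot,v_\nu)\,d|\nu|$, which implies (10).

For the last assertion, apply (10) to the flows $\psi v\lambda^m$. Here $\psi\ge0$ is smooth with compact support in the interior of $\Omega$, and $v$ ranges over a countable dense set of matrices. ∎

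**Definition 2.5.** Choose countable sets $S_0\subset S_1\subset S_2$ such that $S_k$ is a uniformly dense subset of $X_k$, and $S_0$ is also dense in $X_0$ for the norm $\|x\|_\infty+\|\nabla x\|_\infty$. Put

$$r_k(t,v)=\sup_{x\in S_k}\nabla^*x(t):v.\tag{11}$$

The functions $r_k$ are Borel and sublinear in $v$, and $r_0\le r_1\le r_2\le\gamma_2|v|$. By Theorem 2.3, 1),

$$r_0(t,v)=\sup_{x\in X_0}\nabla^*x(t):v.\tag{12}$$

Since $X_0$ contains all linear maps whose matrix has norm at most $\gamma_1$, we get $r_0\ge\gamma_1|v|$. So the $r_k$ are Borel cost rates. Lemma 2.4 gives $S_k\subset X[r_k]$, and density yields

$$X_k\subset X[r_k].\tag{13}$$

**Proof of Theorem 1.2, 3).** The bound on $r_2$ follows from Theorem 2.3, 2). In particular, $U_2(t)\subset U(t)$ a.e. With (13) and Lemma 2.4 we obtain

$$X_2\subset X[r_2]\subset\{x\mid\nabla x\in U_2\text{ a.e.}\}\subset X_2,$$

so these sets coincide. Thus $X_2$ is uniformly closed, and $(P)_K$ has a minimizer by the Arzelà–Ascoli theorem.

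Now let $r$ be lower semicontinuous at $t$, and let $z\in U(t)$ and $0<\theta<1$. By (V2) and compactness of the unit sphere, there is $\eta>0$ such that $r(t',\cdot)\ge\theta r(t,\cdot)$ for $t'\in\Omega\cap K(t,\eta)$. Hence $\theta z\in U(t')$ there. Choose a smooth logarithmic cut-off $0\le\phi\le1$, supported in $K(t,\eta)$ and equal to one near $t$, with

$$|t'-t|\,|\nabla\phi(t')|\le(1-\theta)\gamma_1/\gamma_2.$$

The map $x(t')=\theta^2\phi(t')\,z(t'-t)$ satisfies

$$\nabla x(t')\in\theta U(t')+(1-\theta)K(0,\gamma_1)\subset U(t').$$

So $x\in X_0$ and $\nabla x(t)=\theta^2z$. By (12), $r_0(t,v)\ge\theta^2z:v$. Maximize over $z$ and let $\theta\to1$. ∎

**d) The cell formula. Proof of Theorem 1.2, 4).**

**Step 1. Choice of the point.** Let $\nu$ be a flow, $\mu=|\nu|$, $v=v_\nu$ and $h=r_k(\cdot,v)$. Extend each $x\in S_k$ to an element of $\tilde X_k$. By Besicovitch's differentiation theorem [2, Section 2.4] and Theorem 1.5, 2), the following hold at $\mu$-a.e. $t$:

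(i) $t$ is a $\mu$-Lebesgue point of $v$, of $h$, and of $\nabla^*x:v$ for all $x\in S_k$.

(ii) $|\partial\nu|(K(t,\rho))+\rho^m=O\big(\mu(K(t,\rho))\big)$ as $\rho\to0$.

(iii) Every $x\in S_k$ is differentiable at $t$ along the span $V$ of the rows of $\bar v=v(t)$.

Fix such a point. Let $D$ and $D'$ be the open unit balls of $V$ and $V^\perp$, with $D'=\{0\}$ if $V=\mathbb R^m$. Put $T_\rho x(w)=(x(t+\rho w)-x(t))/\rho$. For an $L$-Lipschitz map $y$, let

$$I(y)=\frac1{\omega_d}\int_{S_V}y(e)\cdot(\bar ve)\,d\mathcal H^{d-1}=\frac1{\omega_d}\int_D\nabla_Vy:\bar v\,d\mathcal H^d,$$

where $\nabla_V$ is the gradient along $V$. Then $\hat r_k(t,\bar v)=\liminf_{\rho\to0}\sup_{x\in\tilde X_k}I(T_\rho x)$.

Let $\varepsilon>0$. Choose $\vartheta\in C_c^\infty(D)$, nonnegative with integral one, so close to $1/\omega_d$ in $L^1(D)$ that

$$\Big|I(y)+\int_Dy\cdot(\bar v\nabla\vartheta)\,d\mathcal H^d\Big|\le\varepsilon\tag{14}$$

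for all $L$-Lipschitz $y$. Then choose $\eta\in(0,\frac12)$ with $2\eta L\|\nabla\vartheta\|_{L^1(D)}\le\varepsilon$.

**Step 2. Blow-up of the flow.** There are radii $\varrho_l\to0$ with

$$\mu(K(t,2\varrho_l))\le Cb_l,\qquad b_l=\mu(K(t,\eta\varrho_l)).$$

Otherwise $\mu(K(t,\eta\rho))/\mu(K(t,2\rho))\to0$, and iteration would contradict (ii).

Along a subsequence, the measures $A\mapsto\mu(t+\varrho_lA)/b_l$ converge vaguely on the open ball of radius 2 to a measure $\bar\mu$ with $\bar\mu(K(0,\eta))\ge1$. For a smooth $\psi$ with compact support in this ball, write $\psi_l=\psi((\cdot-t)/\varrho_l)$. Insert $\zeta=\varrho_l\psi_la$, $a\in\mathbb R^n$, into (2) and divide by $b_l$. By (i) and (ii), the limit is $\int\bar v\nabla\psi\,d\bar\mu=0$. Thus the derivatives of $\bar\mu$ in the directions of $V$ vanish. Consequently $\bar\mu=\mathcal H^d\otimes\pi$ on $D\times D'$, where $\pi$ charges $\{|w'|\le\eta\}$.

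Choose a smooth $\phi\ge0$ on $D'$, vanishing for $|w'|\ge2\eta$, with $\int\phi\,d\pi=1$. From now on let $\psi(w+w')=\vartheta(w)\phi(w')$. Then $\int\psi\,d\bar\mu=1$ and $\bar v\nabla\psi=\phi\,\bar v\nabla\vartheta$.

Suppose that $x^l\in\tilde X_k$ and $T_{\varrho_l}x^l\to y$ locally uniformly. Since $[\cdot,\nu]$ vanishes on constants, (6), (i) and (ii) give

$$\frac{[x^l,\nu](\psi_l)}{b_l}\ \longrightarrow\ -\int_{D'}\phi(w')\int_Dy(w+w')\cdot\big(\bar v\nabla\vartheta(w)\big)\,d\mathcal H^d(w)\,d\pi(w').$$

Replacing $y(w+w')$ by $y(w)$ changes the limit by at most $\varepsilon$. Hence, by (14),

$$\Big|\lim_l\frac{[x^l,\nu](\psi_l)}{b_l}-\lim_lI(T_{\varrho_l}x^l)\Big|\le2\varepsilon.\tag{15}$$

By the Arzelà–Ascoli theorem, every sequence in $\tilde X_k$ has a subsequence to which (15) applies.

**Step 3. The two inequalities.** First choose $x^l$ within $1/l$ of $\sup_{x\in\tilde X_k}I(T_{\varrho_l}x)$. By (7), (13), Lemma 2.4 and (i),

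$$[x^l,\nu](\psi_l)\le\int\psi_lh\,d\mu=b_l\,(h(t)+o(1)).$$

So (15) yields $\hat r_k(t,\bar v)\le h(t)+2\varepsilon$.

Next take $x^l=x\in S_k$ for all $l$. By (iii), $\lim_{\rho\to0}I(T_\rho x)$ exists, and this limit is at most $\hat r_k(t,\bar v)$. By (7) and (i), $[x,\nu](\psi_l)/b_l\to\nabla^*x(t):\bar v$. So (15) yields $\nabla^*x(t):\bar v\le\hat r_k(t,\bar v)+2\varepsilon$. Take the supremum over $x\in S_k$ and let $\varepsilon\to0$. ∎

**e) Comparison of the minimal values of $(P)_K$ and $(P)_{K,B^k}$.** Without regularity of $r$, both class restrictions can change the value.

**Example 2.6.** Let $\Omega=[0,1]^2$, $n=1$, $0<\varepsilon<\frac12$ and $\alpha=\delta_{(1,1/2)}-\delta_{(0,1/2)}$. For a Borel function $\sigma:[0,1]\to\{\pm1\}$ put

$$r(t,v)=|v_1+\sigma(t_2)v_2|+\varepsilon|v|.$$

Then $U(t)$ is one of the sets $U^\pm=[-1,1]\,(1,\pm1)+K(0,\varepsilon)$, according to the sign of $\sigma(t_2)$. Every $z\in U^+\cap U^-$ satisfies $|z_1\pm z_2|\le\sqrt2\varepsilon$, hence $|z_1|\le\sqrt2\varepsilon$. The state $\bar x(t)=t_1+\int_0^{t_2}\sigma$ is feasible and has $\int\bar x\,d\alpha=1$.

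(i) Let $\sigma=-1$ on $[0,\frac12)$ and $\sigma=1$ on $[\frac12,1]$. Then $\bar x\in X_1$. A continuous feasible gradient lies in $U^+\cap U^-$ on the line $t_2=\frac12$. Therefore

$$M_0(\alpha)\le\sqrt2\varepsilon<1\le M_1(\alpha).$$

(ii) Let $\sigma$ take each of its values on a set of positive measure in every interval. Let $x\in X_1$, and let $g$ be a pointwise limit of continuous functions with $g=\nabla x$ a.e. After projection onto $K(0,\gamma_2)$, we may take these functions uniformly bounded. By dominated convergence, $\bar g(\tau)=\int_0^1g(t_1,\tau)\,dt_1$ belongs to $\mathcal B^1$. For a.e. $\tau$,

$$\bar g(\tau)\in U^{\sigma(\tau)},\qquad\bar g_1(\tau)=x(1,\tau)-x(0,\tau).$$

At every continuity point of $\bar g$, the second relation persists and $\bar g(\tau)\in U^+\cap U^-$. These points are dense, so $|x(1,\tau)-x(0,\tau)|\le\sqrt2\varepsilon$ for all $\tau$. Therefore

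$$M_1(\alpha)\le\sqrt2\varepsilon<1\le M_2(\alpha).$$

Thus a duality theory for measurable rates cannot be based on restricting $(P)_K$ to the first Baire class.

## 3 Duality theorems

**a) Weak duality.** The following theorem contains Theorem 1.2, 2).

**Theorem 3.1** (Weak duality theorem). *For a Borel cost rate $s$ and $k\in\{0,1,2\}$, the following are equivalent:*

1) *$\sup(D)_s\le\inf(P)_{K,B^k}$ for all sources;*

2) *$X_k\subset X[s]$;*

3) *$r_k\preceq s$.*

**Proof.** Statement 1) says that $\int x\cdot d\partial\nu\le R_s(\nu)$ for all $x\in X_k$ and all flows, which is 2). If 2) holds, apply (10) to the countably many $x\in S_k$ and use (11) to obtain 3). If 3) holds, then $R_{r_k}\le R_s$ on flows, and (13) gives 2). ∎

**b) Strong duality. Proof of Theorem 1.2, 1).** Put $M=M_k(\alpha)\in[0,\infty)$. By Theorem 3.1, it suffices to find a flow with $\partial\nu=\alpha$ and $R_{r_k}(\nu)\le M$. We start from a functional in $(L^\infty)^*$, as in Klötzler's dual problem.

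**Step 1. Construction of the flow.** On $L^\infty(\Omega,\mathbb R^{nm})$ consider the sublinear functional

$$q(u)=\inf\{\theta>0\mid u(t)\in\theta U(t)\text{ a.e.}\}\le\|u\|_\infty/\gamma_1.$$

Let $W$ be the vector space of Lipschitz maps whose gradients have representatives in $\mathcal B^k$. It contains all $C^1$ maps and is stable under multiplication by $C^1$ functions.

For $x\in W$ put $\Lambda(\nabla x)=\int x\cdot d\alpha$. This is well defined by (V1) and (V3). If $\theta>q(\nabla x)$, then $x/\theta\in X_k$, so $\Lambda(\nabla x)\le Mq(\nabla x)$. By the Hahn–Banach theorem, $\Lambda$ extends to a linear functional on $L^\infty$ with $\Lambda\le Mq$.

The extension is bounded, so its restriction to the continuous functions is represented by a Radon measure $\nu$ on $\Omega$. For $\zeta\in C^1$ we have $\int\nabla\zeta:d\nu=\Lambda(\nabla\zeta)=\int\zeta\cdot d\alpha$. Hence $\nu$ is a flow with $\partial\nu=\alpha$.

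**Step 2. Estimate of the cost.** Let $x\in X_k$ and $\psi\in C^1(\mathbb R^m)$. Then $\psi x\in W$, and $x\otimes\nabla\psi$ is continuous. By (6) and (7),

$$\Lambda(\psi\nabla x)=\Lambda(\nabla(\psi x))-\Lambda(x\otimes\nabla\psi)=[x,\nu](\psi)=\int\psi\,\nabla^*x:d\nu.$$

By uniform approximation, the outer terms agree for all continuous $\psi$.

Take $x^1,\dots,x^l\in S_k$ and continuous $\psi_i\ge0$ with $\sum\psi_i\le1$. Since $U(t)$ is convex and contains $0$, we have $q(\sum\psi_i\nabla x^i)\le1$. Consequently,

$$\sum_{i=1}^l\int\psi_i\,\nabla^*x^i:v_\nu\,d|\nu|\le M.$$

By dominated convergence, this remains true if the $\psi_i$ are characteristic functions of disjoint compact sets. By inner regularity, it also holds for disjoint Borel sets. Partitioning $\Omega$ according to the maximizing index, we obtain

$$\int\max_{i\le l}\big(\nabla^*x^i:v_\nu\big)\,d|\nu|\le M.$$

Let the $x^i$ exhaust $S_k$. Monotone convergence and (11) give $R_{r_k}(\nu)\le M$. ∎

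We can now say exactly when the equality of values in [24, Theorem 1.2] holds for all sources.

**Corollary 3.2.** *Let $k\in\{0,1\}$. Then $\inf(P)_{K,B^k}=\min(P)_K$ for all sources if and only if $r_2\preceq r_k$.*

**Proof.** We have $\max(D)_{r_k}=\inf(P)_{K,B^k}\ge\min(P)_K$. By Theorem 3.1, the reverse inequality holds for all sources exactly when $r_2\preceq r_k$. ∎

**Example 3.3** (Changes on null sets do not suffice). Let $\Omega=[0,1]^2$ and $n=1$, and let $E\subset[0,1]$ be open and dense with measure $\frac12$. Put $r(t,v)=|v|$ if $t_2\in E$, and $r(t,v)=2|v|$ otherwise. Define $\alpha$ by

$$\int\zeta\,d\alpha=\int_0^1\big(\zeta(1,\tau)-\zeta(0,\tau)\big)\,d\tau.$$

A feasible state satisfies $x(1,\tau)-x(0,\tau)\le1$ for a.e. $\tau\in E$, and hence for all $\tau$. The state $x=t_1$ then shows that $M_2(\alpha)=1$.

Suppose that a Borel cost rate $s$, with $s(t,\cdot)=r(t,\cdot)$ for a.e. $t$, could replace $r_2$ in Theorem 1.2, 1). Then $|v|\le r_2\preceq s$ by Theorem 3.1. An optimal flow would satisfy

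$$|\nu|(\Omega)\le R_s(\nu)=1=\int(1,0)\cdot d\nu,$$

so $\nu=(1,0)|\nu|$. Testing (2) with $\zeta=\int_0^{t_1}f(\tau,t_2)\,d\tau$ for smooth $f$ shows that $|\nu|=\lambda^2$ on $\Omega$. Hence $R_s(\nu)=\frac32$, a contradiction.

**c) Saddle-point conditions. Proof of Theorem 1.3.** Condition $(\mathcal K)$ is feasibility of $\nu^*$. Under this condition, (7) with $\psi=1$ gives

$$J(x^*)+R_{r_k}(\nu^*)=\int_\Omega\big[r_k(t,v_{\nu^*})-\nabla^*x^*:v_{\nu^*}\big]\,d|\nu^*|.$$

By Theorem 1.2, 1), the left side vanishes exactly when both $x^*$ and $\nu^*$ are optimal. By (13) and Lemma 2.4, the integrand is nonnegative $|\nu^*|$-a.e. Since $r_k(t,\cdot)$ is the support function of $U_k(t)$, the right side vanishes exactly when $(\mathcal M)$ holds. The last assertion follows from the solvability of $(D)_{r_k}$. ∎

**d) The unmodified dual problem. Proof of Theorem 1.4.**

**Step 1. Proof of 1).** By Lemma 2.4, $X_*=X[r]\subset X_2$. On the vector space of sources put

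$$\|\beta\|=\sup\Big\{\int x\cdot d\beta\ \Big|\ \|\nabla x\|_\infty\le1\Big\},\qquad T(\beta)=\inf\{R_r(\nu)\mid\partial\nu=\beta\}.$$

Apply Theorem 1.2 to the rate $|v|$, whose effective rates equal $|v|$. It provides a flow with $\partial\nu=\beta$ and $|\nu|(\Omega)=\|\beta\|$. So $0\le T\le\gamma_2\|\cdot\|$, and $T$ is sublinear by Lemma 2.1.

By the Hahn–Banach theorem there is a linear functional $\ell\le T$ with $\ell(\alpha)=T(\alpha)$. Define $x$ by $a\cdot x(t)=\ell\big(a(\delta_t-\delta_{t_0})\big)$ for $a\in\mathbb R^n$. This map is Lipschitz, because $\|a(\delta_{t'}-\delta_{t''})\|\le C_\Omega|a|\,|t'-t''|$.

We have $\ell(\beta)=\int x\cdot d\beta$ for finitely supported sources. These are dense for $\|\cdot\|$, since moving $\beta$ onto a finite $\varepsilon$-net changes it by at most $C_\Omega\varepsilon|\beta|(\Omega)$. So the identity holds for all sources. Thus $x\in X[r]$ and $\int x\cdot d\alpha=T(\alpha)$. Every $y\in X[r]$ satisfies $\int y\cdot d\alpha\le T(\alpha)$ by definition. Since $\sup(D)_K=-T(\alpha)$, this proves 1).

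**Step 2. Proof of 2).** By 1), strong duality is equivalent to $\sup(D)_K\le\min(P)_K$. The criterion therefore follows from Theorem 3.1. By Theorem 1.5, 1) and the area formula, flows do not charge purely unrectifiable Borel sets. The sufficient condition now follows from Theorem 1.2, 3).

**Step 3. Proof of 3).** For a Lipschitz curve $c$ and $a\in\mathbb R^n$, define $\nu_{c,a}$ by

$$\int u:d\nu_{c,a}=\int_0^1u(c):(a\otimes c')\,d\tau$$

for bounded Borel $u$. This is a flow, and Lemma 2.1 gives

$$\partial\nu_{c,a}=a(\delta_{c(1)}-\delta_{c(0)}),\qquad R_r(\nu_{c,a})\le\int_0^1r(c,a\otimes c')\,d\tau.\tag{16}$$

Hence every $x\in X_*$ satisfies (5).

Conversely, let $x\in X_2$ satisfy (5). By (7), the left side of (5) equals $\int_0^1\nabla^*x(c):(a\otimes c')\,d\tau$. Apply this to all subarcs of $c$ and differentiate. Using a countable dense set of vectors $a$, we find that for every $c$ and a.e. $\tau$,

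$$\nabla^*x(c(\tau)):(a\otimes c'(\tau))\le r\big(c(\tau),a\otimes c'(\tau)\big)\qquad\forall a\in\mathbb R^n.\tag{17}$$

Let $\nu$ be a flow and $Z=\{t\mid\nabla^*x(t):v_\nu(t)>r(t,v_\nu(t))\}$. Since $x\in X_2$, we have $\lambda^m(Z)=0$. Let $Z'$ be the part of $Z$ where $v_\nu$ has rank one. If $n=1$, then $Z'=Z$. If $m=2$, then $|\nu|(Z\setminus Z')=0$ by Theorem 1.5, 3).

At $|\nu_i|$-a.e. $t\in Z'$, we can write $v_\nu(t)=a(t)\otimes e_i(t)$ for some $a(t)\in\mathbb R^n$. By Theorem 1.5, 1), (17) and homogeneity, we have $\int_0^1\chi_{Z'}(c)|c'|\,d\tau=0$ for $\Pi_i$-a.e. $c$. Thus $|\nu_i|(Z')=0$ for all $i$, whence $|\nu|(Z)=0$. This proves $x\in X_*$.

Now assume strong duality for all dipoles, and let $x\in X_2$. Then

$$a\cdot\big(x(c(1))-x(c(0))\big)\le M_2(\partial\nu_{c,a})=T(\partial\nu_{c,a})\le R_r(\nu_{c,a}),$$

so (5) holds by (16). Hence $X_*=X_2$, and 1) gives strong duality for all sources.

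**Step 4. Proof of 4).** Let $\Omega=K(0,1)$ and $P=\mathbb R^2\times\{0\}\subset\mathbb R^m$. Put $r(t,v)=|v|$ for $t\notin P$, and let $r(t,v)$ be the operator norm of $v$ for $t\in P$. This is a lower semicontinuous cost rate. Since $m\ge3$, the plane $P$ is a null set, and $X_2=\{x\mid\|\nabla x\|_\infty\le1\}$.

For a nonzero dipole $\alpha=a(\delta_{t'}-\delta_{t''})$, a minimizer of $(P)_K$ is

$$x(t)=zt,\qquad z=\frac{a\otimes(t'-t'')}{|a|\,|t'-t''|}.$$

The product $z:v$ never exceeds the operator norm of $v$, so $x\in X_*$. By 1), strong duality holds for all dipoles.

Since $n\ge2$, there is a matrix $w\in\mathbb R^{nm}$ with $w_{11}=w_{22}=1$ and all other entries zero. Choose a smooth $\psi\ge0$, compactly supported in the interior of $\Omega$, with $\int_P\psi\,d\mathcal H^2=1$. Integration by parts on $P$ shows that $\nu=\psi\,w\,\mathcal H^2|_P$ is a flow, and $R_r(\nu)=1$. The feasible state $x(t)=wt/\sqrt2$ gives $\int x\cdot d\partial\nu=\sqrt2$. For $\alpha=\partial\nu$ we conclude that

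$$\sup(D)_K\ge-1>-\sqrt2\ge\min(P)_K.\qquad∎$$
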